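\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Tr}{\operatorname{Tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Near-Optimal Path Certificates for\\
Post-Selection-Free Quantum Automated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum automated learning (QAL) stores a model in a quantum state and
lets training examples act on it. Wang and Liu made QAL
post-selection-free by certifying the loss and survival probability of
one sampled training path and amplifying that path. However, if the
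initial state has weight $a_0$ at losses up to $g$ and the target loss is
$g+w$, their certificate costs about $w^{-4}a_0^{-5}$ data calls at best,
and the exponent of $1/a_0$ grows linearly with $g/w$. We replace the
contracting update by a coherent count of mistakes, using the same data
access. A path of length
$\widetilde O\big((g+w)/w^2+1/(w\sqrt{a_0})\big)$ then reaches the target
loss and survives with probability at least $a_0/8$, for every $g$ and in
every dimension. For $w\le g\le1/6$ and black-box examples, the length is
optimal up to logarithms and the survival floor up to a constant. The
contracting update cannot attain this floor when $g\gg w$. We also
amplify many short paths in place of one long path, obtaining the model
with $\widetilde O\big((g+w)/(w^2\sqrt{a_0})\big)$ calls in total. For
$g=\Theta(w)$, where the earlier cost is polynomial, this is
$\widetilde O(w^{-1}a_0^{-1/2})$ and matches our lower bound.
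\end{abstract}

\section{Introduction}

In quantum automated learning (QAL) the model is a quantum state, and
each training example acts on that state directly \cite{Ye}. An example
$s$ defines a projector $H_s$ onto the states that mislabel it. The loss
of a model $\rho$ is $\Tr(\bar H\rho)$, where $\bar H=\E_sH_s$. The
standard update $\I-\eta H_s$ is not unitary, so a training path $\omega$
survives only with some probability $Z_\omega$.

Wang and Liu \cite{WL} removed this post-selection by fixing a path of
$T$ examples, running it coherently, and amplifying the surviving branch.
Their main theorem, the joint path certificate, gives one sampled path
both a low loss and a floor $Z_\star\le Z_\omega$. The number of data
calls is then of order
\begin{equation}
T/\sqrt{Z_\star}.
\label{eq:cost}
\end{equation}
Suppose that the initial state has weight $a_0$ on the eigenvalues of
$\bar H$ up to $g=(1+\kappa)w$, and that the target loss is $g+w$. For
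fixed $\kappa\ge0$ and up to logarithms, their certificate asks for
$T=w^{-4}a_0^{-4-2\kappa}$ and gives $Z_\star=a_0^{2+\kappa}$. At a fixed
nonzero loss level $g$, the resulting cost is exponential in $1/w$.

We determine the best possible values of both quantities in
Eq.~\eqref{eq:cost}, the length up to logarithms and the floor up to a
constant. Our update adds each mistake to a counter held in a broad
superposition. A model is rejected when its mistake rate exceeds a
threshold, so the mistakes that a good model must make cost almost no
survival probability. Sampling noise can still cancel the small low-loss
amplitude of the initial state. We show that whenever the noise is large
enough to do so, the same examples prepare a state with twice the
low-loss weight. This can happen only $\log_2(1/a_0)$ times, which yields
the certificate (Theorem~\ref{thm:path}).

Even the best certificate leaves a cost of order $1/(wa_0)$ in
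Eq.~\eqref{eq:cost}. We go below this by using paths that are too short
to be certified individually. A short path that survives appreciably has
low loss, and its \emph{expected amplitude} $\E\sqrt{Z_\omega}$ is nearly
$\sqrt{a_0}$ or larger. A schedule that spreads the amplification over
many paths needs only these two facts (Theorem~\ref{thm:cost}).

The closest general methods come from low-energy state preparation. With
coherent access to $\bar H$, filtering and amplification take
$\widetilde O(1/(w\sqrt{a_0}))$ queries \cite{LT}. Randomized singular
value transformation \cite{RQSVT} and oracle sketching \cite{QOS} replace
coherent queries by fresh samples at a quadratic price, which here gives
$\widetilde O(1/(w^2a_0))$. The normalized QAL update is a form of Oja's
algorithm, whose gap-free analyses \cite{Shamir,GKTY} renormalize for
free and need no survival floor.

Several of our ingredients have earlier sources. The counter is a von
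Neumann pointer in repeated contact with one system, as in
Ref.~\cite{TT}, and in its Fourier basis the update is a qDRIFT step
\cite{Campbell}. The martingale expansion for a fixed input follows Chen,
Huang, Kueng, and Tropp \cite{CHKT}. Summing spectral tails over many
scales to bound a mean energy appears in Ref.~\cite{GKTY}, and giving
equal work to each dyadic scale is the restart principle of
Ref.~\cite{LSZ}.

Section~\ref{sec:resources} gives the matching lower bounds and shows
that a change of update is necessary. It also states the one polynomial
gap that we leave open, which concerns the total number of calls when
$g\gg w$ and $a_0\ll1$.

\section{QAL model and access protocols}

Examples are drawn independently from one distribution. Example $s$ has
an encoding unitary $U_s$ and a correct-label projector $\Pi_s$, and
$H_s=\I-U_s^\dagger\Pi_sU_s$. A \emph{call} to $s$ is one use of
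\begin{equation}
O_s=(\I-H_s)\otimes\I+H_s\otimes(\ket0\!\bra1+\ket1\!\bra0),
\end{equation}
which writes the mistake bit into an ancilla. Like a dilation block of
Ref.~\cite{WL}, it uses $U_s$ and $U_s^\dagger$ once each. Examples may
be reused, but they are never addressed in superposition. We assume
neither commutativity nor a spectral gap, and the model register has
arbitrary finite dimension.

Let $P_x$ project onto the eigenvalues of $\bar H$ that are at most $x$,
and let $P_x^\perp=\I-P_x$. We are given $g\ge0$ and $w>0$ with
$g+w\le1$. The initial model $\sigma$ satisfies the \emph{anchor
condition}
\begin{equation}
\Tr(P_g\sigma)\ge a_0>0.
\label{eq:anchor}
\end{equation}
This is the hypothesis of Ref.~\cite{WL}, whose band edge
$\widetilde g+w$ is our $g$. As there, amplification uses a circuit that
prepares a purification $\Psi_0$ of $\sigma$, and its inverse.

\begin{definition}[Path circuit]
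A path circuit of length $T$ is a unitary determined by examples
$\omega=(s_1,\ldots,s_T)$ drawn in advance. It acts on one copy of the
model and on ancillas, makes $O(1)$ calls to each $s_t$, and comes with
an acceptance projector on the ancillas. We write $R_\omega$ for the
unnormalized model state on the accepted branch,
$Z_\omega=\Tr R_\omega$ for its survival probability, and
$\rho_\omega=R_\omega/Z_\omega$.
\end{definition}

The \emph{projector-mixing} paths of Refs.~\cite{Ye,WL} have
$R_\omega=K_\omega\sigma K_\omega^\dagger$, where
$K_\omega=(\I-\eta_TH_{s_T})\cdots(\I-\eta_1H_{s_1})$ and the rates
$\eta_t\in[0,1]$ are fixed before sampling.

We use fixed-point amplitude amplification in the following form
\cite{YLC}. Suppose a unitary prepares a state $\Phi$ whose accepted
component has squared norm $Z$. Given $Z_\star$ and $\delta$, there is a
sequence of $(D-1)/2$ pairs of phase rotations, about the acceptance
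space and about $\Phi$, with $D=O(Z_\star^{-1/2}\log(2/\delta))$. It uses
the unitary or its inverse $D$ times in all and multiplies the accepted
component by a scalar. If $Z\ge Z_\star$, the final acceptance
probability is at least $1-\delta$.

\section{Learning guarantees with counting updates}

\subsection{Exact counting update}
\label{sec:update}

Let $X\ket q=\ket{q+1}$ shift an integer counter. Our update is the
unitary
\begin{equation}
C_s=(\I-H_s)\otimes\I+H_s\otimes X=\I+H_s\otimes(X-\I).
\end{equation}
It takes two calls: compute the mistake bit, add it to the counter, and
uncompute it. Replacing $X$ by the number $1-\eta$ would recover the
projector-mixing update.

\begin{definition}[Stage]
\label{def:stage}
A stage has a threshold $x\ge0$, a width $\Delta>0$ with $x+\Delta\le1$,
and $m$ fresh examples. Put $b=\lfloor\Delta m/3\rfloor$,
$h=\lfloor(x+2\Delta/3)m\rfloor$, and
\begin{equation}
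\chi=\sqrt{2/b}\,\sum_{q=1}^{b-1}\sin(\pi q/b)\ket q,
\qquad \Pi=\sum_{q\le h}\ket q\!\bra q .
\end{equation}
The stage prepares a new counter in $\chi$, applies the $m$ updates, and
accepts on $\Pi$. On input $\phi$ its accepted component is
$F\phi=\Pi C_{s_m}\cdots C_{s_1}(\phi\otimes\chi)$.
\end{definition}

The counter stays between $1$ and $2m$, so a cyclic register of
$O(\log m)$ qubits realizes it exactly. Input vectors may include
spectator registers, such as the purification and earlier counters.

\begin{definition}[Block]
\label{def:block}
Fix an integer $L\ge2\log_2(4/w)$, and set
\begin{equation}
\Delta_j=2^{\max(0,\,j-L)}\frac{w}{2L},\qquad
x_0=g,\qquad x_j=x_{j-1}+\Delta_j .
\end{equation}
Let $J$ be the last index with $x_J<1$. An $(L,m)$-block runs stages
$j=1,\ldots,J$ with thresholds $x_{j-1}$, widths $\Delta_j$, and $m$
examples each. It accepts when all its stages accept.
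\end{definition}

Appendix~\ref{app:block} shows that $L\le J<2L$. The first $L$ stages
remove the unwanted part of the input. The wider stages that follow
remove the high-loss tail created by sampling noise.

\subsection{Loss and expected amplitude on a short path}

A block is itself a path circuit. It has the following guarantee at a
length with no polynomial dependence on the initial overlap.

\begin{theorem}[Block certificate]
\label{thm:block}
Let $m\ge4\cdot10^7L^3(g+w)/w^2$. Run an $(L,m)$-block on a unit vector
$\phi$ that is independent of its examples.
\begin{enumerate}
\item[(i)] With probability at least $1-2^{-L}$, either
$Z_\omega\le4^{-L}$ or $\Tr(\bar H\rho_\omega)\le g+\frac35w$.
\item[(ii)] $\E\sqrt{Z_\omega}\ge0.99\,\|P_g\phi\|$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:block}, compares each stage with its mean
at an accuracy relative to the \emph{current} norm. Once one stage keeps
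half of the norm, the state lies mostly below the next threshold, and
every later stage keeps most of it. If this does not happen in the first
$L$ stages, the survival probability is at most $4^{-L}$.

\subsection{Joint certificate for a single path}

We now strengthen part (ii) to a floor that holds with high probability.
For a failure probability $\zeta\in(0,1)$, set
\begin{equation}
L=\left\lceil2\log_2\frac{4}{wa_0\zeta}\right\rceil .
\label{eq:L}
\end{equation}

\begin{theorem}[Joint path certificate]
\label{thm:path}
There is a path circuit, specified by $g,w,a_0,\zeta$ alone, with two
calls per example, $O(L^3)$ ancilla qubits, and length
\begin{equation}
T=O\!\left(\frac{g+w}{w^2}\,L^6+\frac{L^4}{w\sqrt{a_0}}\right),
\end{equation}
that has the following property. Under the anchor condition
\eqref{eq:anchor}, with probability at least $1-\zeta$ over the path,
\begin{equation}
Z_\omega\ge\frac{a_0}{8}
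\qquad\text{and}\qquad
\Tr(\bar H\rho_\omega)\le g+w .
\end{equation}
\end{theorem}

The low-loss component of a block's output differs from its mean by a
martingale. If the quadratic variation is small, the component survives.
If it is large, we stop the same sequence of updates at a randomly chosen
mistake. The stopped circuit is unitary, and the low-loss weight of its
output is at least a large multiple of that variation. The path circuit
runs $O(\log(2/a_0))$ rounds of this alternative in superposition. The
construction and proof are in Appendix~\ref{app:path}.

\subsection{Amplification across paths}

The expected amplitude in Theorem~\ref{thm:block} may come from rare
paths. A path with amplitude $2^k\sqrt{a_0}$ is $2^k$ times cheaper to
amplify than one with amplitude $\sqrt{a_0}$, so we can afford $2^k$
times as many attempts to find it.

Put $\theta_k=2^{k-1}\sqrt{a_0}$ and $n=\lceil3\ln(2/\zeta)\rceil$. For
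each integer $k\ge0$ with $\theta_k\le1$, the learner makes $2^kn$
trials. A trial draws a fresh block, amplifies it with floor $\theta_k^2$
and $\delta=1/2$, and measures the acceptance projector. The learner
returns the model from the first accepted trial, or $\sigma$ if no trial
accepts.

\begin{theorem}[Total learning cost]
\label{thm:cost}
Use the shortest blocks allowed by Theorem~\ref{thm:block}, with $L$ in
Eq.~\eqref{eq:L} increased by an absolute constant. Under
Eq.~\eqref{eq:anchor}, the learner returns a model of loss at most
$g+\frac35w$ with probability at least $1-\zeta$. In the worst case it
makes
\begin{equation}
O\!\left(\frac{g+w}{w^2\sqrt{a_0}}\,L^6\right)
\end{equation}
calls and uses the preparation circuit or its inverse
$O(L^2/\sqrt{a_0})$ times. Its counters occupy $O(L^2)$ qubits.
\end{theorem}

The proof is in Appendix~\ref{app:schedule}. The measurements only decide
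when to stop. Every run returns a model within the stated budget, and the
guarantee is not conditioned on any outcome.

\subsection{Unconditioned output and generalization}

\begin{corollary}[Unconditioned model]
Amplify a certified path of Theorem~\ref{thm:path} with
$O(a_0^{-1/2}\log(2/\delta))$ traversals, and discard all other registers
without measuring them. The resulting model $\widetilde\rho_\omega$ obeys
\begin{equation}
\|\widetilde\rho_\omega-\rho_\omega\|_1\le2\delta,\qquad
\Tr(\bar H\widetilde\rho_\omega)\le g+w+\delta .
\end{equation}
The output of Theorem~\ref{thm:cost}, averaged over all examples and
outcomes, has loss at most $g+\frac35w+\zeta$.
\end{corollary}

As in Ref.~\cite{WL}, $\widetilde\rho_\omega$ is a mixture in which
$\rho_\omega$ has weight at least $1-\delta$. All three bounds follow
because losses lie in $[0,1]$.

If examples are drawn from the population, these bounds concern
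population risk directly. If they are drawn uniformly from $N$
independent training examples and the model has $n_q$ qubits, Theorem~3
of Ref.~\cite{Ye} applies. With probability $1-\delta_{\rm gen}$ over the
training set, the population risk of every model exceeds its training
loss by at most $\sqrt{4\ln(2^{n_q+1}/\delta_{\rm gen})/N}$.

\subsection{Extension to sampled Hamiltonians}

Let $H=\sum_\ell\alpha_\ell S_\ell$ be a real combination of Pauli
strings, with $\alpha=\sum_\ell|\alpha_\ell|$. Draw the projector
$(\I+\operatorname{sgn}(\alpha_\ell)S_\ell)/2$ with probability
$|\alpha_\ell|/\alpha$, so that $\bar H=(\I+H/\alpha)/2$. Suppose a trial
state has weight $\gamma^2$ at energies up to a known $E$.
Theorem~\ref{thm:cost} with $w=\varepsilon/(2\alpha)$ prepares a state of
mean energy at most $E+\varepsilon$ using
$\widetilde O(\alpha^2/(\varepsilon^2\gamma))$ controlled Pauli strings.
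This count is independent of the number of terms. It is linear in
$1/\gamma$, whereas resampling throughout the amplification gives a
quadratic dependence \cite{RQSVT}. Our guarantee concerns mean energy
only, and it does not give the high-precision observable estimates of
Ref.~\cite{RQSVT}.

\section{Resource bounds and comparison}
\label{sec:resources}

A \emph{black-box learner} is any adaptive quantum algorithm that
accesses its examples only through calls, which may be controlled. It may
prepare the initial state as often as it wishes. Its returned model is
the output state given the examples and its measurement record.

\begin{theorem}[Limits on length, survival, and calls]
\label{thm:lower}
Let $0<w\le g\le1/6$, $a_0\le1/100$, and $\zeta\le1/10$. Each guarantee
below is assumed to hold in every dimension, for all instances that
satisfy Eq.~\eqref{eq:anchor}.
\begin{enumerate}
\item[(i)] Suppose a black-box learner makes at most $Q<\infty$ calls to
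at most $N$ drawn examples, and returns loss at most $g+w$ with
probability at least $1-\zeta$. Then $N$ and $Q$ are both
\begin{equation}
\Omega\!\left(\Big(\frac g{w^2}+\frac1{w\sqrt{a_0}}\Big)
\log\frac1\zeta\right).
\label{eq:lower}
\end{equation}
\item[(ii)] Suppose a black-box path circuit has $Z_\omega\ge Z_\star>0$
and loss at most $g+w$ with probability at least $1-\zeta$. Then its
length obeys Eq.~\eqref{eq:lower}, and $Z_\star\le2a_0$.
\item[(iii)] If the circuit in (ii) is a projector-mixing path, then
$Z_\star\le a_0^{\lfloor g/(4w)\rfloor/2}$, whatever its length and
rates.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (ii) shows that
Theorem~\ref{thm:path} is optimal in both of its conclusions. Part (iii)
shows that no sharper analysis of the original update could give it.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}llll@{}}\toprule
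 & Path length & Floor & Total calls\\\midrule
Wang--Liu \cite{WL} & $w^{-4}a_0^{-4-2\kappa}$ & $a_0^{2+\kappa}$
 & $w^{-4}a_0^{-5-5\kappa/2}$\\
Fresh sampling \cite{LT,RQSVT} & -- & -- & $w^{-2}a_0^{-1}$\\
Theorems~\ref{thm:path} and \ref{thm:cost}
 & $gw^{-2}+w^{-1}a_0^{-1/2}$ & $a_0/8$ & $gw^{-2}a_0^{-1/2}$\\
Limit (Theorem~\ref{thm:lower}) & $gw^{-2}+w^{-1}a_0^{-1/2}$ & $2a_0$
 & $gw^{-2}+w^{-1}a_0^{-1/2}$\\\bottomrule
\end{tabular}
\caption{Resources for loss $g+w$, with $g=(1+\kappa)w$ and $\kappa\ge0$.
Logarithmic factors are omitted. In the first row their powers depend on
$\kappa$.}
\label{tab:compare}
\end{table}

Table~\ref{tab:compare} collects the bounds. Its first row comes from the
anchor certificate of Ref.~\cite{WL}, which has floor $3d/4$ and length
$O(y^2\log(2/\zeta)/(c^2d^2w^4))$, where $d=a_0e^{-2y(1+\kappa)}$ and
$c=1-(1-a_0)e^{-2y}/(2ea_0y)$. The requirement $c>0$ forces
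$e^{-2y}=\widetilde O(a_0)$.

For bounded $\kappa$, the optimal number of calls is therefore
$\widetilde\Theta(1/(w\sqrt{a_0}))$. Amplifying one certified path cannot
reach it, since part (ii) makes Eq.~\eqref{eq:cost} at least of order
$1/(wa_0)$. Theorem~\ref{thm:cost} is also optimal up to logarithms for
constant $a_0$ and any $\kappa$. When both $g/w$ and $1/a_0$ are large,
our bounds on total calls differ by a factor of about
$\min(g/w,a_0^{-1/2})$, and we do not close this gap. We have not
optimized constants or logarithmic powers.

\section{Conclusion}

Counting mistakes coherently gives QAL a joint certificate whose survival
floor is a constant fraction of the initial low-loss weight, at any loss
level. Its training length matches the black-box lower bound up to
logarithms, and polylogarithmically many ancillas replace one flag per
update. Spreading the amplification over short paths makes the total cost
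polynomial in $1/w$ and $1/a_0$ for every $g$. That cost is nearly
optimal when $g/w$ is bounded, which is the range in which the earlier
certificate was efficient.

\appendix

\section{Counting Stages and the Block Certificate}
\label{app:block}

\subsection{A martingale tail bound}

We use the Bernstein form of Pinelis's inequality
\cite[Theorem~3.4]{Pinelis}. If Hilbert-space martingale differences
satisfy $\|d_t\|\le c$ and $\sum_t\E_{t-1}\|d_t\|^2\le V$ almost surely,
then
\begin{equation}
\Prob\Big[\Big\|\sum_td_t\Big\|\ge r\Big]
\le2\exp\Big(-\frac{r^2}{2V+2cr/3}\Big).
\label{eq:pinelis}
\end{equation}

\begin{lemma}
\label{lem:tail}
Let $d_t$ be finitely many Hilbert-space martingale differences with
$\|d_t\|\le c$. Let $Y_t\in[0,c^2]$ be adapted, with
$\E_{t-1}\|d_t\|^2\le\E_{t-1}Y_t$. For $\Lambda>0$ and $v\ge\Lambda c^2$,
\[
\Prob\Big[\sum_tY_t\le v\ \text{ and }\
\Big\|\sum_td_t\Big\|>4\sqrt{v\Lambda}\Big]\le3e^{-\Lambda}.
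\]
\end{lemma}

\begin{proof}
Put $V_t=\sum_{u\le t}\E_{u-1}Y_u$. Since $e^{-y}\le1-y/2$ on $[0,1]$,
the process $\exp[(V_t/2-\sum_{u\le t}Y_u)/c^2]$ is a supermartingale. By
Markov's inequality, the event that $\sum_tY_t\le v$ while the final
$V_t$ exceeds $4v$ has probability at most $e^{-\Lambda}$. Now apply
Eq.~\eqref{eq:pinelis} to the martingale differences
$d_t\mathbf1[V_t\le4v]$, with $V=4v$ and $r=4\sqrt{v\Lambda}$. Since
$cr\le4v$, its right-hand side is at most $2e^{-3\Lambda/2}$.
\end{proof}

\subsection{Mean and fluctuation of one stage}

Consider a stage as in Definition~\ref{def:stage}, and set
\[
\nu=\frac{x+\Delta}{\Delta^2m},\qquad
\lambda=\|(X-\I)\chi\|,\qquad \xi=(X-\I)\chi/\lambda .
\]
Assume $\nu\le1/100$. Then $\Delta m\ge1/\nu\ge100$, so
$b\ge0.32\,\Delta m$. From $\langle\chi,X\chi\rangle=\cos(\pi/b)$ we get
$\lambda\le\pi/b$, and hence
\begin{equation}
\lambda\le\frac{10}{\Delta m}\le10\nu,\qquad
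h\lambda^2\le(x+\Delta)m\lambda^2\le100\nu .
\label{eq:lambda}
\end{equation}
Let $\bar C=\E C_s=\I+\bar H\otimes(X-\I)$ and $\bar F=\E F$. Both are
contractions. If $\bar H\phi=E\phi$, independence gives
\[
\bar F\phi=\Pi\bar C^m(\phi\otimes\chi)=\phi\otimes u_E,\qquad
u_E=\Pi\,\E X^k\chi,\qquad k\sim\mathrm{Bin}(m,E).
\]
In particular, $\bar F$ commutes with the spectral projectors of
$\bar H$.

\begin{lemma}
\label{lem:mean}
If $E\le x$, then $\|u_E\|\ge1-109\nu$. If $E\ge x+\Delta$, then
$\|u_E\|\le9\nu$.
\end{lemma}

\begin{proof}
Let $E\le x$, and let $k'$ be an independent copy of $k$. Since
$\|X^k\chi-X^{k'}\chi\|\le\lambda|k-k'|$,
\[
\|\E X^k\chi\|\ge\|\E X^k\chi\|^2
=1-\tfrac12\E\|X^k\chi-X^{k'}\chi\|^2
\ge1-\lambda^2\operatorname{Var}k\ge1-100\nu .
\]
We have $\Pi X^k\chi=X^k\chi$ unless $k>(x+\Delta/3)m$. By Chebyshev's
inequality this exception has probability at most $9\nu$, which proves
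the first claim.

Next, $\Pi X^k\chi=0$ unless $k\le(x+2\Delta/3)m$. Over $E\ge x+\Delta$
the probability of this event is largest at $E=x+\Delta$, where
Chebyshev's inequality bounds it by $9\nu$.
\end{proof}

For a fixed input $\phi$, define
$\Xi_t=C_{s_t}\cdots C_{s_1}(\phi\otimes\xi)$. The operator $X-\I$
commutes with every $C_s$, and $\Pi\bar C=\Pi\bar C\Pi$ because the
counter never decreases. Telescoping therefore gives
\begin{equation}
(F-\bar F)\phi=\sum_{t=1}^md_t,\qquad
d_t=\lambda\,\Pi\bar C^{m-t}(H_{s_t}-\bar H)\,\Pi\,\Xi_{t-1}.
\label{eq:telescope}
\end{equation}
These are martingale differences, and $\|d_t\|\le\lambda\|\phi\|$ since
$\|H_s-\bar H\|\le1$. Let $P$ be any spectral projector of $\bar H$. It
commutes with $\Pi\bar C^{m-t}$, and a variance is at most a second
moment, so
\begin{equation}
\E_{t-1}\|Pd_t\|^2\le\E_{t-1}Y_t^P,\qquad
Y_t^P:=\lambda^2\|PH_{s_t}\Pi\,\Xi_{t-1}\|^2\le\lambda^2\|\phi\|^2 .
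\label{eq:variance}
\end{equation}

\begin{lemma}
\label{lem:noise}
If $\nu\Lambda\le1$, then
$\|(F-\bar F)\phi\|\le40\sqrt{\nu\Lambda}\,\|\phi\|$ with probability at
least $1-3e^{-\Lambda}$.
\end{lemma}

\begin{proof}
A counter can record at most $h$ mistakes before it leaves the range of
$\Pi$. To use this, let $S=\sum_{q=1}^h(h+1-q)\ket q\!\bra q$. Every
$\Xi_t$ is supported on $q\ge1$, and there
$C_s^\dagger SC_s=S-H_s\otimes\Pi$. Hence, on every path,
\[
\sum_t\|H_{s_t}\Pi\,\Xi_{t-1}\|^2
=\langle\Xi_0,S\Xi_0\rangle-\langle\Xi_m,S\Xi_m\rangle\le h\|\phi\|^2 .
\]
By Eq.~\eqref{eq:lambda}, $\sum_tY_t^{\I}\le v:=100\nu\|\phi\|^2$. Also
$\Lambda\lambda^2\|\phi\|^2\le100\nu^2\Lambda\|\phi\|^2\le v$. Apply
Lemma~\ref{lem:tail} with $c=\lambda\|\phi\|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:block}}

\paragraph{Parameters.}
We have $L\ge4$ and $x_L=g+w/2<1$, so $J\ge L$. For $i\ge0$,
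$x_{L+i}=g+(L+2^{i+1}-2)\Delta_1$, which gives
\[
2^{i+1}\Delta_1\le x_{L+i}\le2^i(g+w).
\]
The left inequality and $x_J<1$ imply $2^{J-L+1}<2L/w\le2^L$, using
$L\le2^{L/2}$ and $2/w\le2^{L/2}$. Thus $J-L+1<L$. The right inequality
implies $x_j\le(g+w)\Delta_j/\Delta_1$ for all $j$. The parameter of
stage $j$ therefore satisfies
\begin{equation}
\nu_j=\frac{x_j}{\Delta_j^2m}\le\nu_*\frac{\Delta_1}{\Delta_j},\qquad
\nu_*:=\frac{4L^2(g+w)}{w^2m}\le\frac{10^{-7}}L .
\label{eq:nustar}
\end{equation}
Write $\phi_0=\phi$ and $\phi_j=F_j\phi_{j-1}$. The norms $\|\phi_j\|$
are nonincreasing, and $Z_\omega=\|\phi_J\|^2$.

\paragraph{Expected amplitude.}
The stages are independent, so $\E\phi_J=\bar F_J\cdots\bar F_1\phi$. All
thresholds are at least $g$, and Lemma~\ref{lem:mean} gives
\begin{equation}
\|P_g\E\phi_J\|\ge(1-109\nu_*)^{2L}\|P_g\phi\|\ge0.99\,\|P_g\phi\| .
\label{eq:meanamp}
\end{equation}
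Part (ii) follows from $\E\|\phi_J\|\ge\|\E\phi_J\|$.

\paragraph{The good event.}
Put $\epsilon_j=\frac1{50}\sqrt{\Delta_1/\Delta_j}$. By
Eq.~\eqref{eq:nustar}, both $109\nu_j$ and $40\sqrt{2L\nu_j}$ are at most
$\epsilon_j$. Apply Lemma~\ref{lem:noise} with $\Lambda=2L$ to each
stage, conditionally on the earlier ones. Except with probability
$6Le^{-2L}\le2^{-L}$, we have
$\|\phi_j-\bar F_j\phi_{j-1}\|\le\epsilon_j\|\phi_{j-1}\|$ for all $j$.
On this event Lemma~\ref{lem:mean} gives, for all $j$ and all real $y$,
\begin{align}
\|P_{x_j}^\perp\phi_j\|&\le2\epsilon_j\|\phi_{j-1}\|,\label{eq:a}\\
\|\phi_j\|&\ge\|P_{x_{j-1}}\phi_{j-1}\|-2\epsilon_j\|\phi_{j-1}\|,
\label{eq:b}\\
\|P_y^\perp\phi_j\|&\le\|P_y^\perp\phi_{j-1}\|+\epsilon_j\|\phi_{j-1}\|.
\label{eq:c}
\end{align}
Assume from now on that this event holds and that $Z_\omega>4^{-L}$.

\paragraph{Retention of the norm.}
Say that stage $j$ \emph{passes} if $\|\phi_j\|\ge\|\phi_{j-1}\|/2$.
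Since $\|\phi_L\|>2^{-L}$, one of the first $L$ stages passes. If stage
$j$ passes, Eq.~\eqref{eq:a} gives
$\|P_{x_j}^\perp\phi_j\|\le4\epsilon_j\|\phi_j\|$, and so
\[
\|P_{x_j}\phi_j\|\ge(1-16\epsilon_j^2)\|\phi_j\|
\ge(1-\epsilon_j)\|\phi_j\| .
\]
For $j<J$, Eq.~\eqref{eq:b} and $\epsilon_{j+1}\le\epsilon_j$ then give
$\|\phi_{j+1}\|\ge(1-3\epsilon_j)\|\phi_j\|$. Thus stage $j+1$ passes as
well, and every stage $j\ge L$ passes. For these stages
$\sum_{i>j}\epsilon_i\le2.5\,\epsilon_j$. In particular
$\sum_{j\ge L}3\epsilon_j\le0.21$, and $\|\phi_J\|\ge\frac34\|\phi_L\|$.

\paragraph{Loss.}
For $L\le j\le J$, iterate Eq.~\eqref{eq:c} with $y=x_j$ to obtain
\[
\|P_{x_j}^\perp\phi_J\|
\le\Big(4\epsilon_j+\sum_{i>j}\epsilon_i\Big)\|\phi_L\|
\le9\epsilon_j\|\phi_J\| .
\]
Because $x_{J+1}\ge1$, we have
$\bar H\le x_L\I+\sum_{j=L}^J\Delta_{j+1}P_{x_j}^\perp$. In this range
$\Delta_{j+1}=2\Delta_j$, so
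\[
\Tr(\bar H\rho_\omega)
\le g+\frac w2+\sum_{j=L}^J162\,\Delta_j\epsilon_j^2
\le g+\frac w2+\frac{162}{2500}L\Delta_1\le g+\frac35w .
\]
This proves part (i).\qed

\section{Stopped Blocks and the Joint Path Certificate}
\label{app:path}

In this appendix $L$ is given by Eq.~\eqref{eq:L}, and
\begin{equation}
m=\left\lceil\frac{4\cdot10^7L^4(g+w)}{w^2}
+\frac{400L^2}{w\sqrt{a_0}}\right\rceil .
\end{equation}
Theorem~\ref{thm:block} applies. A subscript $j$ marks the quantities of
stage $j$. Equations~\eqref{eq:lambda} and \eqref{eq:nustar} now give
\begin{equation}
\nu_*\le\frac{10^{-7}}{L^2},\qquad
\lambda_j\le\frac{20L}{wm}\le\frac{\sqrt{a_0}}{20L}.
\label{eq:longparams}
\end{equation}

\subsection{Stopping at a mistake}

From the examples of a block we build a second unitary, the \emph{stopped
block} $G$, which has no acceptance test. It prepares a control register
in a superposition of pairs $(j,r)$, where $1\le j\le J$ and
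$1\le r\le h_j$, with amplitudes $(Jh_j)^{-1/2}$. On the branch $(j,r)$
it acts as follows.
\begin{enumerate}
\item Run the unitary part of stages $1,\ldots,j-1$.
\item Prepare counter $j$ in $\xi_j$, and prepare a clock register in
$\ket0$.
\item For $t=1,\ldots,m$, first add one to the clock if counter $j$
exceeds $r$. Then apply $C_{s_{j,t}}$ if the clock is zero.
\end{enumerate}
Later stages are idle on this branch. In step~3 each operation is
controlled by a register that it does not change, so $G$ is unitary. We
write $G\phi$ for the output with all these ancillas attached.

\begin{lemma}[Survival or growth]
\label{lem:growth}
Let $\phi$ be a unit vector independent of the examples of a block, with
$a:=\|P_g\phi\|^2\ge a_0$. With probability at least $1-3e^{-2L}$, either
the block accepts $\phi$ with probability at least $a/4$, or
$\|P_gG\phi\|^2\ge2a$.
\end{lemma}

\begin{proof}
Let $\phi_j$ be as in Appendix~\ref{app:block}. Define $\Xi_{j,t}$,
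$d_{j,t}$, and $Y_{j,t}$ by Eqs.~\eqref{eq:telescope} and
\eqref{eq:variance} for stage $j$, with input $\phi_{j-1}$ and $P=P_g$.
Telescoping over the stages gives
\[
P_g(\phi_J-\E\phi_J)=\sum_{j,t}\bar F_J\cdots\bar F_{j+1}P_gd_{j,t}.
\]
The summands, in the order of their examples, are martingale differences.
The $\bar F_i$ are deterministic contractions, so the hypotheses of
Lemma~\ref{lem:tail} hold with these $Y_{j,t}$ and
$c=\sqrt{a_0}/(20L)$. Take $\Lambda=2L$ and $v=a/(200L)\ge\Lambda c^2$.
Outside an event of probability $3e^{-2L}$, one of two cases occurs.

In the first case, $\|P_g(\phi_J-\E\phi_J)\|\le4\sqrt{v\Lambda}
=0.4\sqrt a$. Equation~\eqref{eq:meanamp} then gives
$\|\phi_J\|\ge0.59\sqrt a$, so the block accepts with probability at
least $a/4$.

In the second case, $\sum_{j,t}Y_{j,t}>v$. Consider branch $(j,r)$ of
$G\phi$, and restrict to the subspace where counters $1,\ldots,j-1$ are
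accepted. Stage $j$ then starts from $\phi_{j-1}\otimes\xi_j=\Xi_{j,0}$.
The counter never decreases, so the part with counter at most $r$ has
clock zero and agrees at every time with the same part of $\Xi_{j,t}$.
The part that crosses from $r$ to $r+1$ at step $t$ is
\[
\big(H_{s_{j,t}}\otimes\ket{r+1}\!\bra r\big)\,\Xi_{j,t-1}.
\]
It is frozen from then on, and it is the only part that ends with counter
$r+1$ and clock $m-t$. Different triples $(j,r,t)$ thus occupy orthogonal
ancilla subspaces, each preserved by $P_g$. Summing over $r$ restores the
projector $\Pi_j$, and
\[
\|P_gG\phi\|^2
\ge\sum_{j,t}\frac{\|P_gH_{s_{j,t}}\Pi_j\Xi_{j,t-1}\|^2}{Jh_j}
=\sum_{j,t}\frac{Y_{j,t}}{Jh_j\lambda_j^2}
\ge\frac{v}{200L\nu_*}\ge2a .
\]
The last two steps use $J<2L$ and Eqs.~\eqref{eq:lambda} and
\eqref{eq:longparams}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:path}}

Draw $B=\lfloor\log_2(1/a_0)\rfloor+1$ independent blocks, with stopped
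versions $G_1,\ldots,G_B$. Define the unit vectors $\psi_1=\Psi_0$ and
$\psi_{i+1}=G_i\psi_i$. Each $\psi_i$ is independent of block $i$. Let
$R^{(i)}$ be the accepted model state when block $i$ is run on $\psi_i$,
and let $Z^{(i)}=\Tr R^{(i)}$.

The path circuit prepares an index $i\in\{1,\ldots,B\}$ with amplitude
$\sqrt{p_i}$, where $p_i=2^{-i}/(1-2^{-B})$. On branch $i$ it applies
$G_1,\ldots,G_{i-1}$ and then block $i$, and it accepts when block $i$
accepts. Hence $R_\omega=\sum_ip_iR^{(i)}$.

On every branch, an example is used only for a conditional increment of
its counter. One computation and one uncomputation of its mistake bit
therefore serve all branches. The length is $BJm=O(L^2m)$, as claimed.
There are $O(L^2)$ counters, clocks, and control registers, each of
$O(L)$ qubits.

Condition on the earlier blocks, and apply Theorem~\ref{thm:block}(i) to
block $i$. Apply Lemma~\ref{lem:growth} as well whenever
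$\|P_g\psi_i\|^2\ge a_0$. Since $B\le1/a_0$, all these conclusions hold
except with probability $B(2^{-L}+3e^{-2L})\le\zeta$. Assume that they
hold.

The weight $\|P_g\psi_i\|^2$ starts at $a_0$ or more. It at least doubles
at each block until the first index $i$ with
$Z^{(i)}\ge\|P_g\psi_i\|^2/4$. Such an index exists, since otherwise
$\|P_g\psi_{B+1}\|^2\ge2^Ba_0>1$. For this index,
\[
Z_\omega\ge p_iZ^{(i)}\ge2^{-i}\cdot2^{i-1}a_0/4=a_0/8 .
\]
Moreover, every branch satisfies
$\Tr(\bar HR^{(i)})\le(g+\frac35w)Z^{(i)}+4^{-L}$. Average with the
weights $p_i$ and divide by $Z_\omega$. Since $4^{-L}\le wa_0/256$,
\[
\Tr(\bar H\rho_\omega)\le g+\tfrac35w+8\cdot4^{-L}/a_0\le g+w .
\]
This completes the proof.\qed

\section{The Amplification Schedule}
\label{app:schedule}

We prove Theorem~\ref{thm:cost}. Each trial runs a block on $\Psi_0$. Put
$p_k=\Prob[\sqrt{Z_\omega}\ge\theta_k]$. All sums below run over the
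levels $k\ge0$ with $\theta_k\le1$.

\paragraph{Some trial accepts.}
Every $A\in[0,1]$ satisfies
$A\le\theta_0+\sum_k\theta_k\mathbf1[A\ge\theta_k]$, because the right
side equals $2\theta_k$ when $\theta_k\le A<2\theta_k$. Taking
$A=\sqrt{Z_\omega}$ and using Theorem~\ref{thm:block}(ii) gives
$\sum_k\theta_kp_k\ge0.49\sqrt{a_0}$, that is, $\sum_k2^kp_k\ge0.98$. A
trial at level $k$ accepts with probability at least $p_k/2$. The trials
are independent, so the probability that none accepts is at most
\[
\exp\Big(-\frac n2\sum_k2^kp_k\Big)\le e^{-0.49n}\le\zeta/2 .
\]

\paragraph{An accepted model has low loss.}
An accepted trial returns exactly $\rho_\omega$. Its loss can exceed
$g+\frac35w$ only if the block lies outside the event of
Theorem~\ref{thm:block}(i), or if $Z_\omega\le4^{-L}$.

In the amplification sequence, a rotation about the acceptance space
preserves the norm of the accepted component. A rotation
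$\I-(1-e^{i\varphi})\ket\Phi\!\bra\Phi$ changes it by at most
$2\sqrt{Z_\omega}$. A sequence of degree $D$ thus accepts with
probability at most $D^2Z_\omega$.

There are at most $4n/\sqrt{a_0}$ trials, each with $D=O(a_0^{-1/2})$.
The probability of accepting a model of loss above $g+\frac35w$ is
therefore at most
\[
\frac{4n}{\sqrt{a_0}}\Big(2^{-L}+O(a_0^{-1})\,4^{-L}\Big).
\]
For $L$ as in Eq.~\eqref{eq:L} this is $O(\zeta)$. Adding an absolute
constant to $L$ makes it at most $\zeta/2$.

\paragraph{Cost.}
Level $k$ uses $2^kn\cdot O(1/\theta_k)=O(n/\sqrt{a_0})$ block traversals
and preparations. There are $O(L)$ levels, and $n=O(L)$. A traversal
makes $2Jm=O(L^4(g+w)/w^2)$ calls and uses $J$ counters of $O(L)$ qubits.
The counters are reset between trials.\qed

\section{Lower Bounds}
\label{app:lower}

We prove Theorem~\ref{thm:lower} from two standard facts. First, an
algorithm that makes $Q$ queries to a search oracle finds a uniformly
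random marked item among $M$ with probability $O((Q+1)^2/M)$
\cite{BBBV,Zalka}. Second, the two error probabilities of any test
between distributions $\mu$ and $\mu'$ sum to at least
$\frac12e^{-\mathrm{KL}(\mu\|\mu')}$ \cite[Lemma~2.6]{Tsybakov}. In each
instance below, any probability not assigned goes to $H_s=0$.

\subsection{Number of examples}

We prove part (i) for all $\zeta\le1/8$. An example that is never called
reveals nothing, so we may assume $N\le Q$. It suffices to bound $N$ by
each of the two terms separately.

\paragraph{A rare example.}
Take the basis $\ket0,\ldots,\ket M$, the state $\sigma=\ket0\!\bra0$,
and a uniformly random $z\in\{1,\ldots,M\}$. Define $\theta\in(0,\pi/4)$
by $\sin^2\theta=a_0$, and put
$\epsilon=4w\tan2\theta\le9w\sqrt{a_0}\le w$. Let
\[
H_s=\begin{cases}
\I&\text{with probability }g-\epsilon/2,\\
\I-\ket z\!\bra z&\text{with probability }4w,\\
\frac12(\ket z-\ket0)(\bra z-\bra0)&\text{with probability }\epsilon.
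\end{cases}
\]
On the invariant span of $\ket z$ and $\ket0$,
\[
\bar H=g\I+\begin{pmatrix}0&-\epsilon/2\\-\epsilon/2&4w\end{pmatrix}.
\]
The lower eigenvalue is at most $g$, with eigenvector
$\cos\theta\ket z+\sin\theta\ket0$. Hence Eq.~\eqref{eq:anchor} holds.
Also $\bar H\ge(g-w/2)\I+4w(\I-\ket z\!\bra z)$, so a model of loss at
most $g+w$ has $\bra z\rho\ket z\ge5/8$.

With probability $(1-\epsilon)^N$, independently of $z$, none of the $N$
examples is of the third kind. On this event each call can be simulated
with one search query for $z$. For $M$ a large multiple of $(Q+1)^2$,
measuring the returned model then gives $z$ with probability at most
$5/16$. The conditional probability of success is thus at most $1/2$.
It follows that $\zeta\ge\frac12(1-\epsilon)^N$, and
\[
N\ge\frac{\ln(1/(2\zeta))}{2\epsilon}
\ge\frac{\ln(1/(2\zeta))}{18w\sqrt{a_0}} .
\]

\paragraph{Two nearby losses.}
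This is the usual two-point argument. Take one qubit, $\sigma=\I/2$, and a
hidden bit $z$. Let $H_s=\ket z\!\bra z$ with probability $g$, and
$H_s=\I-\ket z\!\bra z$ with probability $g+4w$. The anchor condition
holds. Loss at most $g+w$ forces $\bra z\rho\ket z\ge3/4$, which
identifies $z$.

Given descriptions of the $N$ examples, a classical tester can simulate
the learner and compute its returned model. It then finds $z$ with error
at most $\zeta$. The relative entropy between the two example
distributions is $4w\ln(1+4w/g)\le16w^2/g$. Hence
$2\zeta\ge\frac12e^{-16Nw^2/g}$, or $N\ge g\ln(1/(4\zeta))/(16w^2)$.

\subsection{Length and floor of a path}

Repeat the path circuit on fresh copies of $\sigma$, with the same
examples, until it accepts or has been tried
$\lceil Z_\star^{-1}\ln(4/\zeta)\rceil$ times. This is a learner with
$N=T$, finitely many calls, and failure probability at most
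$5\zeta/4\le1/8$. The bound on $T$ follows from the previous subsection.

For the floor, let $z$ be uniform in $\{1,\ldots,M\}$, and take
$\sigma=a_0\ket z\!\bra z+(1-a_0)\ket0\!\bra0$. Let $H_s=\I$ with
probability $g$, and $H_s=\I-\ket z\!\bra z$ with probability $4w$. The
anchor condition holds, and loss at most $g+w$ forces
$\bra z\rho_\omega\ket z\ge3/4$. One run of the circuit therefore leaves
the model in $\ket z$ with probability at least
$\frac9{10}\cdot\frac34Z_\star$. Applying the search bound to the input
$\ket0$ shows that this probability is at most $a_0+O((T+1)^2/M)$.
Letting $M\to\infty$ gives $Z_\star\le2a_0$, which proves part (ii).

\subsection{Floor of a projector-mixing path}

Take one qubit and $\sigma=\operatorname{diag}(a_0,1-a_0)$, and put
$k=\lfloor g/(4w)\rfloor$. We may assume $k\ge1$. Let $H_s=\ket1\!\bra1$
on a class $\mathcal C_0$ of examples of probability $4w$. Let $H_s=\I$
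with probability $g$, and choose among these examples $k$ disjoint
classes $\mathcal C_1,\ldots,\mathcal C_k$, each of probability $4w$.
Then $\bar H=\operatorname{diag}(g,g+4w)$, and the anchor condition
holds. The variables
\[
\pi_i=\prod_{t:\,s_t\in\mathcal C_i}(1-\eta_t)^2,\qquad i=0,\ldots,k,
\]
all have the same distribution, and $Z_\omega\le\pi_1\cdots\pi_k$.

When $Z_\omega>0$, the two populations of $\rho_\omega$ are in the ratio
$a_0:(1-a_0)\pi_0$. Loss at most $g+w$ means $3(1-a_0)\pi_0\le a_0$,
which implies $\pi_0\le a_0$. The certificate thus gives
$\Prob[\pi_i>a_0]\le1/10$ for every $i$. By Markov's inequality, with
probability at least $4/5$, at least half of $\pi_1,\ldots,\pi_k$ are at
most $a_0$. In that case $Z_\omega\le a_0^{k/2}$. This event meets the
certified event, so $Z_\star\le a_0^{k/2}$, which proves part (iii).\qed

\end{document}
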